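\documentclass[12pt]{article}

\usepackage{amsmath,amsthm,amsfonts,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{enumitem}
\usepackage{hyperref}

\newcommand{\bX}{\boldsymbol{X}}
\newcommand{\bU}{\boldsymbol{U}}
\newcommand{\bE}{\boldsymbol{E}}
\newcommand{\bF}{\boldsymbol{F}}
\newcommand{\bPhi}{\boldsymbol{\Phi}}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator*{\avg}{avg}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}

\begin{document}

\title{Discontinuous Cluster Formation in Convex Clustering\\ on Random Affinity Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The centroids fitted by convex clustering move continuously with the tuning parameter. We ask whether the clusters also form gradually when the affinity graph is a stochastic block model, and show that in every dimension $p\geq2$ they do not. Once the expected degree exceeds a constant, with high probability there is a single parameter value at which a number of clusters proportional to the sample size fuse into one. On sparse graphs, an interval of cluster counts of linear length is attained by no parameter value at all. For Gaussian noise and between-class connectivity of lower order, we find the limit of the path of partitions. In the plane, more than $71\%$ of each mixture component passes at once from singletons to one cluster, and this fraction tends to one as the dimension grows.
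\end{abstract}

\section{Introduction}

Given a data matrix $\bX\in\R^{n\times p}$ with rows $x_i$ and affinities $\Phi_{ij}\geq0$, convex clustering \cite{hocking} computes
\begin{equation}\label{eqn:objective}
\hat\bU(\gamma)=\argmin_{\bU\in\R^{n\times p}}\ \frac12\sum_{i=1}^n\|x_i-u_i\|^2+\gamma\sum_{i<j}\sqrt{\Phi_{ij}}\,\|u_i-u_j\|,
\end{equation}
where $u_i$ is row $i$ of $\bU$ and $\|\cdot\|$ is the Euclidean norm. A \emph{cluster} is a maximal set of samples with the same fitted row, and $N(\gamma)$ denotes the number of clusters. The solution is continuous in $\gamma$ \cite{chilange}. This suggests that clusters grow a little at a time, so that a fine enough grid of $\gamma$ will produce any desired number of them. Considerable computational effort goes into isolating the individual fusions \cite{weylandt}.

Rosen and Xu \cite{rosenxu} bound the mean squared error of \eqref{eqn:objective} in terms of the connectivity of the affinity graph. In their main example, two samples are joined with probability $p_w$ if they share a true center and with probability $p_b$ otherwise. They prove that the centroids are consistent when $p_w$ is large enough and dominates $p_b$. Their simulations then search the path over $\gamma$ for the best partition. This raises a question that centroid error cannot answer: \emph{on these graphs, which partitions does the path offer between $n$ singletons and the true classes?}

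Earlier work on the partitions mostly gives sufficient conditions for recovery at a suitable $\gamma$, with either uniform affinities \cite{jiang} or a complete graph inside each class \cite{sun}. For uniform affinities the path is known to be a tree \cite{chiquet}, and its large-sample limit is known in one dimension \cite{radchenko}. The closest results to ours also concern uniform affinities. Nguyen and Mamitsuka \cite{nguyen} confine the clusters to disjoint balls and show that equally spaced collinear points fuse all at once. Dunlap and Mourrat \cite{dunlap} develop a population version of \eqref{eqn:objective} and solve it for symmetric measures on a sphere. For samples from two nearby balls, they prove that the number of clusters goes from one to at least three across an arbitrarily short fixed interval of the rescaled parameter, and they expect many more pieces than three. We know of no earlier result on simultaneous fusion for a random or sparse affinity graph.

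In this article we show that the first large cluster is created in a single step. For every $p\geq2$, all noise distributions with a bounded density and finite variance, and all $p_b\leq p_w$ with $np_w$ above a constant, a linear number of clusters fuse at exactly the same $\gamma$ with high probability. No symmetry or separation of the data is needed, and the graph may have bounded average degree. For Gaussian noise with $np_w\to\infty$ and $p_b=o(p_w)$, which includes the connectivity regime where \cite{rosenxu} proves consistency, we determine where the jump occurs, which samples take part in it, and how the cluster grows afterward.

\section{Convex Clustering Setup and a Gap in Cluster Sizes}

We use the mixture model of \cite{rosenxu}, with a bounded density and finite variance in place of sub-Gaussian tails.

\begin{assumption}\label{ass:data}
The dimension $p\geq2$, distinct centers $c_1,\dots,c_m\in\R^p$, positive probabilities $\pi_1,\dots,\pi_m$ and the noise distribution are fixed. The data are $x_i=c_{a(i)}+e_i$, where the labels $a(i)$ are i.i.d.\ with law $\pi$. The errors $e_i$ are i.i.d., independent of the labels, and have a bounded density and a finite second moment.
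\end{assumption}

We call $A_a=\{i\colon a(i)=a\}$ a \emph{class} and reserve the word cluster for the fit.

\begin{definition}[Block Affinity Graph]\label{def:graph}
Let $0\leq p_b\leq p_w\leq1$, both possibly depending on $n$, and put $q_{aa}=p_w$ and $q_{ab}=p_b$ for $a\neq b$. Given the labels, the entries $\Phi_{ij}=\Phi_{ji}$, $i<j$, are independent Bernoulli variables with means $q_{a(i)a(j)}$, independent of the errors. The diagonal is zero. We write $d=np_w$ and $\lambda=\gamma d$.
\end{definition}

Expected degrees are of order $d$, and the graph need not be connected. Constants may depend on the quantities fixed in Assumption \ref{ass:data}. ``With high probability'' means with probability tending to one as $n\to\infty$. Our first theorem says that clusters of intermediate size are nearly absent.

\begin{theorem}\label{thm:gap}
Let $\bX$ and $\bPhi$ follow Assumption \ref{ass:data} and Definition \ref{def:graph}.
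\begin{enumerate}[label=(\alph*)]
\item For every $\Lambda>0$ there is $\kappa>0$ with the following property. For every $\alpha>0$ there is $d_0$ such that, if $d\geq d_0$, then with high probability, simultaneously for all $\gamma\leq\Lambda/d$, at most $\alpha n$ samples lie in clusters $S$ with
\[
m<|S|<\kappa n.
\]
If also $p_b\leq1/d_0$ or $p_b=p_w$, the same holds for the range $1<|S|<\kappa n$.
\item There are constants $\Lambda_0,d_1$ such that, if $d\geq d_1$, then with high probability every $\gamma\geq\Lambda_0/d$ gives a cluster of more than $n/(32m^2)$ samples.
\end{enumerate}
\end{theorem}

Because part (a) holds for all $\gamma$ at once, it applies just before the first large cluster appears. That cluster therefore has to be assembled directly from very small pieces.

\begin{corollary}\label{cor:jump}
There is $\kappa>0$ such that for every $\alpha\in(0,\kappa)$ there is $d_0$ for which the following holds with high probability when $d\geq d_0$. At some $\gamma_*>0$ there is a cluster of at least $\kappa n$ samples which, for all $\gamma<\gamma_*$ close enough to $\gamma_*$, is a union of at least $(\kappa-\alpha)n/m$ clusters. If also $p_b\leq1/d_0$ or $p_b=p_w$, then there are at least $(1-\alpha)n$ singletons at every $\gamma<\gamma_*$, and no $\gamma\geq0$ satisfies
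\[
(1-\kappa)n+1<N(\gamma)<(1-\alpha)n.
\]
\end{corollary}

The missing counts are absent from the exact path, so refining a grid cannot produce them. The restriction $p\geq2$ is necessary. The following is a routine consequence of the piecewise linear structure of the univariate problem \cite{tibshirani}, recorded for comparison.

\begin{proposition}\label{prop:line}
If $p=1$, then for every unweighted graph and Lebesgue almost every $\bX$, the values of $N(\gamma)$ form an interval of integers.
\end{proposition}

The role of the dimension is easiest to see on the complete graph. There a cluster of $sn$ samples lies in a ball of radius $\lambda s$ \cite{nguyen}, while a bounded density forces a radius of order at least $s^{1/p}$ unless the cluster is tiny. For $p\geq2$ and small $s$ these are incompatible.

On a random graph, two samples with the same centroid have different neighbors, and the forces on them fluctuate on the scale $d^{-1/2}$. A ball of that radius around a sample contains about $d^{1-p/2}$ of its neighbors, which is of order one in the plane. Comparing radii thus leaves room for a positive fraction of the samples to be in small clusters. Moreover, just before $\gamma_*$ a linear number of distinct centroids are arbitrarily close together, so an approximation to $\hat\bU$ does not reveal which of them coincide. We will work instead with the directions between centroids.

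\section{Cluster Formation via Spatial Ranks}

Let $z(v)=v/\|v\|$, with $z(0)=0$. We abbreviate $q_{ij}=q_{a(i)a(j)}$, including when $i=j$. For any configuration $\bU\in\R^{n\times p}$ define
\[
Z_{ij}(\bU)=z(u_i-u_j),\qquad R_a(u)=\frac1d\sum_{j=1}^nq_{a,a(j)}\,z(u-u_j),\qquad R_i=R_{a(i)}(u_i).
\]
Here $R_a$ is a weighted version of the spatial rank function of multivariate statistics \cite{koltchinskii}. Its weights are at most $1/n$, with equality on $A_a$. For an array $K=(K_{ij})$ put
\[
\xi_i(K)=\frac1d\sum_{j\neq i}(\Phi_{ij}-q_{ij})K_{ij},\qquad \|K\|_q^2=\frac1{nd}\sum_{i\neq j}q_{ij}\|K_{ij}\|^2.
\]

At $\bU=\hat\bU(\gamma)$, the optimality conditions read $x_i=u_i+\gamma\sum_j\Phi_{ij}g_{ij}$, where $g_{ij}=-g_{ji}$, $\|g_{ij}\|\leq1$, and $g_{ij}=Z_{ij}$ whenever $u_i\neq u_j$. Equivalently,
\begin{equation}\label{eqn:kkt}
x_i=u_i+\lambda R_i+\lambda\,\xi_i(Z)+\lambda f_i,\qquad f_i=\frac1d\sum_{j\colon u_j=u_i}\Phi_{ij}g_{ij}.
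\end{equation}
The last three terms are the mean force from other clusters, its fluctuation, and the force from within the cluster.

Three lemmas control these terms. The first says that ranks approximately determine directions, however close together the centroids are.

\begin{lemma}\label{lem:rank}
Let $\bU$ be any configuration.
\begin{enumerate}[label=(\alph*)]
\item For every class $a$ and all $u,u'\in\R^p$,
\[
\frac1d\sum_jq_{a,a(j)}\|z(u-u_j)-z(u'-u_j)\|^2\leq2\|R_a(u)-R_a(u')\|.
\]
\item Divide the samples into types so that any $i,i'$ of the same type have the same class and $\|R_i-R_{i'}\|\leq\delta$. Then some configuration $\tilde\bU$, constant on each type, satisfies $\|Z(\bU)-Z(\tilde\bU)\|_q^2\leq10\delta$.
\end{enumerate}
\end{lemma}

The second bounds the fluctuations over all configurations, including those that depend on the graph.

\begin{lemma}\label{lem:conc}
If $d\geq1$, the following hold with high probability, with $C$ depending only on $p$.
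\begin{enumerate}[label=(\alph*)]
\item For all configurations $\bU,\bU'$, the array $K=Z(\bU)-Z(\bU')$ satisfies
\[
\sum_i\|\xi_i(K)\|\leq\frac{Cn}{\sqrt d}\big(\|K\|_q^{1/2}+d^{-1/8}\big).
\]
In particular, $\sum_i\|\xi_i(Z(\bU))\|\leq 2Cn/\sqrt d$.
\item For every family $\mathcal S$ of disjoint sets of samples, with $\omega=\sum_{S\in\mathcal S}(|S|/n)^2$,
\[
\frac1d\sum_{S\in\mathcal S}\sum_{i,j\in S}\Phi_{ij}\leq n\omega+\frac{Cn}{\sqrt d}\big(\omega^{1/4}+d^{-1/8}\big).
\]
\end{enumerate}
\end{lemma}

The third handles clusters that mix several classes. It says that a centroid and its $m$ ranks together have only $p$ degrees of freedom. Grid cubes are half-open throughout.

\begin{lemma}\label{lem:cubes}
For a configuration $\bU$ and $L>0$, let $\Psi(u)=(u/L,R_1(u),\dots,R_m(u))$ for $\|u\|\leq L$. For $h\in\{1,\frac12,\frac14,\dots\}$, let $\mathcal Q_h$ be the set of cubes of the grid $h\mathbb Z^{(m+1)p}$ that meet the image of $\Psi$. Then $|\mathcal Q_h|\leq Ch^{-p}$, and $\mathcal Q_h$ takes at most $\exp(Ch^{-p})$ values as $\bU$ varies. Here $C$ depends only on $m$ and $p$.
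\end{lemma}

To prove Theorem \ref{thm:gap}, we use these lemmas to encode all the small clusters at a given $\gamma$ by a short certificate. Given the graph, the certificate confines each data point in those clusters to a cube of side $\epsilon d^{-1/p}$. Each fusion within a class then costs a factor $\epsilon^p$ in probability, which is enough for a union bound over certificates.

\subsection{The Exact Jump for Gaussian Noise}

Let $\mu$ be the standard Gaussian measure on $\R^p$, let $B_r$ be the centered ball of radius $r$, and let $H(r)=\mu(B_r)$. For $p\geq2$, the ratio $H(r)/r$ increases up to a unique maximizer $r_0>0$ and decreases afterward. Let $\mathcal R$ be the set of $r\geq r_0$ such that
\begin{equation}\label{eqn:cohesive}
\E\ip{Y}{V(Y)}\leq\frac r2\,\E\|V(Y)-V(Y')\|\quad\text{for all bounded measurable }V\colon\R^p\to\R^p,
\end{equation}
where $Y,Y'$ are independent with law $\mu$ conditioned on $B_r$. Condition \eqref{eqn:cohesive} is the dual form of the cohesion property of \cite{dunlap}. We will show that $\mathcal R$ is closed and nonempty. Define
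\[
r_c=\min\mathcal R,\qquad \ell_c=r_c/H(r_c),\qquad\theta_p=H(r_c),
\]
which depend only on $p$. For $\ell\geq\ell_c$, let $r(\ell)$ be the largest solution of $r=\ell H(r)$.

\begin{theorem}\label{thm:gauss}
In the setting of Theorem \ref{thm:gap}, suppose $e_i\sim N(0,\sigma^2I_p)$, $np_w\to\infty$ and $p_b/p_w\to0$. Fix a class $a$ and write
\[
\ell(\gamma)=\gamma\,np_w\pi_a/\sigma,\qquad A_a(r)=\{i\in A_a\colon\|e_i\|\leq\sigma r\}.
\]
\begin{enumerate}[label=(\alph*)]
\item There is a random $\gamma_a$, with $\ell(\gamma_a)\to\ell_c$ in probability, such that all but $o_P(n)$ samples of $A_a$ are singletons, uniformly over $\gamma<\gamma_a$, while at $\gamma=\gamma_a$ one cluster differs from $A_a(r_c)$ by $o_P(n)$ samples.
\item Uniformly for $\ell=\ell(\gamma)$ in a compact subset of $(\ell_c,\infty)$, one cluster differs from $A_a(r(\ell))$ by $o_P(n)$ samples, and all but $o_P(n)$ of the other samples of $A_a$ are singletons.
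\item The fraction of the class that fuses at $\gamma_a$ satisfies $\theta_p\geq H(r_0)$. In particular, $\theta_2>0.715$, and $\theta_p\to1$ as $p\to\infty$.
\end{enumerate}
\end{theorem}

In the plane, the fused fraction $\theta$ of a class is thus zero below $\ell_c$, and above $\ell_c$ it is the largest root of
\[
\theta=1-\exp(-\ell^2\theta^2/2).
\]
This resembles the sudden emergence of the $k$-core of a random graph \cite{pittel}. The spherical shape of the cluster is what one would expect from the containment and separation results for uniform affinities \cite{dunlap,nguyen}, whose arguments we adapt. The bound in (c) comes from a strengthened separation inequality, \eqref{eqn:separation} below, which excludes the smaller positive root of $r=\ell H(r)$.

\section{Consequences for Label Recovery}

The simulations in \cite{rosenxu} measure both the mean squared error and the adjusted Rand index (ARI). The first is a continuous function of $\gamma$. The second has a discontinuity that survives in the limit.

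\begin{corollary}\label{cor:ari}
In the setting of Theorem \ref{thm:gauss}, let $m\geq2$ and $\pi_a=1/m$ for all $a$, and hold $\ell(\gamma)=\ell$ fixed. The ARI between the fitted clusters and the classes converges in probability to $0$ if $\ell<\ell_c$. If $\ell>\ell_c$, it converges in probability to
\[
\frac{2(m-1)\theta^2}{m+(m-2)\theta^2},\qquad\theta=H(r(\ell))\geq\theta_p.
\]
\end{corollary}

For four equally likely Gaussian classes in the plane, as in the design of \cite{rosenxu}, the limit jumps from $0$ to more than $0.61$. This is an asymptotic statement, and we make no numerical claim about their sample size of $100$.

The jump lies outside the range of their error bound. That bound requires $\gamma\geq\sqrt p\,\|\bF^\dagger\bE\|_{\max}$, where $\bF$ is the incidence matrix of a connected graph and $\bE$ has rows $e_i$. Since $\bF\bF^\dagger\bE$ is the centered noise, the row with the largest error shows that such $\gamma$ are at least of order $\sigma\sqrt{\log n}/d$. The clusters form earlier, at order $\sigma/d$.

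\section{Discussion and Future Directions}

On block model affinities in dimension at least two, large clusters appear in one step, and on sparse graphs they appear almost entirely out of singletons. A fit in which nearly every sample is alone can therefore be arbitrarily close in $\gamma$ to a fit that recovers most of a class. A procedure that refines $\gamma$ until each fusion of the exact path is isolated cannot succeed on these graphs.

Several questions remain. The radius $r_c$ is characterized by \eqref{eqn:cohesive}, but we have only a lower bound for its value. We have not tried to find the smallest degree at which the jump occurs. When $p_b$ is bounded away from zero and differs from $p_w$, our proof bounds the typical merging piece by $m$ samples, and we expect that singletons suffice there too. Finally, the proof uses the independence of the graph and the noise. It does not cover nearest neighbor graphs, for which the size of the largest simultaneous fusion is open.

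\appendix

\section{Proofs of main results}

We condition on the labels. The letter $C$ denotes constants that may change from line to line. For $v\neq v'$ we have
\begin{equation}\label{eqn:mono}
\ip{z(v)-z(v')}{z(v-v')}\geq\tfrac12\|z(v)-z(v')\|^2.
\end{equation}
This is immediate if $v$ or $v'$ is zero. Otherwise it follows from the triangle inequality and the identity $\ip{z(v)-z(v')}{v-v'}=\frac12(\|v\|+\|v'\|)\|z(v)-z(v')\|^2$, which is also used in \cite{nguyen}. Both sides of \eqref{eqn:mono} vanish when $v=v'$. In particular, $z$ is a monotone map.

We use the following form of Warren's bound \cite{warren,goldberg}: $k\geq D$ polynomials of degree at most two in $D$ variables have at most $(16ek/D)^D$ sign patterns in $\{-,0,+\}^k$. For fixed $t$, whether coordinate $l$ of $z(v)$ exceeds $t$ is determined by the signs of the three polynomials
\begin{equation}\label{eqn:polys}
v_l,\qquad v_l^2-t^2\|v\|^2,\qquad\|v\|^2.
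\end{equation}

\subsection{Proof of Lemma \ref{lem:rank}}

We first note that an antisymmetric array $K$ on any finite index set satisfies
\begin{equation}\label{eqn:antisym}
\avg_{i,j}\|K_{ij}\|^2\leq\avg_{i,i',j}\|K_{ij}-K_{i'j}\|^2.
\end{equation}
Indeed, let $k_j=\avg_iK_{ij}$. Then $0\leq\avg\|K_{ij}+k_i-k_j\|^2=\avg\|K_{ij}\|^2-2\avg\|k_j\|^2$, while the right side of \eqref{eqn:antisym} equals $2\avg\|K_{ij}\|^2-2\avg\|k_j\|^2$.

\begin{proof}
For (a), apply \eqref{eqn:mono} with $v=u-u_j$ and $v'=u'-u_j$, multiply by $q_{a,a(j)}/d$, and sum over $j$.

For (b), choose a uniform representative of each type independently, and let $\tilde u_i$ be the row of the representative of $i$. Given $i,j$, let $i',j'$ be independent uniform members of their types. By (a),
\[
D:=\frac1{nd}\sum_{i,j}q_{ij}\,\E\|Z_{ij}-Z_{i'j}\|^2\leq2\delta.
\]
If $i,j$ have different types, then $Z_{ij}(\tilde\bU)$ has the law of $Z_{i'j'}$, and
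\[
\|Z_{ij}-Z_{i'j'}\|^2\leq2\|Z_{ij}-Z_{i'j}\|^2+2\|Z_{i'j}-Z_{i'j'}\|^2.
\]
Since $q_{ij}$ depends only on the types and $Z$ is antisymmetric, these pairs contribute at most $4D$ to $\E\|Z(\bU)-Z(\tilde\bU)\|_q^2$. If $i,j$ have the same type, then $Z_{ij}(\tilde\bU)=0$. By \eqref{eqn:antisym} applied to each type, these pairs contribute at most $D$. Some choice of representatives therefore gives at most $5D\leq10\delta$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:conc}}

We begin with a local maximal inequality of a standard kind.

\begin{lemma}\label{lem:maximal}
Let $B\geq1$ be fixed and let $\mathcal F$ be a class of functions on unordered pairs, bounded by $B$. Suppose its covering numbers in $L^2(Q)$ are at most $(3B/t)^{Bn}$ for all probability measures $Q$ and radii $t\leq B$. If $d\geq1$, then with high probability every $\phi\in\mathcal F$ satisfies
\[
\Big|\sum_{i<j}(\Phi_{ij}-q_{ij})\phi_{ij}\Big|\leq C_B\,n\sqrt d\,\big(\|\phi\|_q^{1/2}+d^{-1/8}\big).
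\]
\end{lemma}

\begin{proof}
Let $M_\rho$ be the supremum of the left side over $\phi\in\mathcal F\cup\{0\}$ with $\|\phi\|_q\leq\rho$. Let $\hat\rho^2$ be the supremum of $\frac1{nd}\sum_{i\neq j}\Phi_{ij}\phi_{ij}^2$ over the same set. Put $W=\frac1{nd}\sum_{i\neq j}\Phi_{ij}$, so $\E W\leq1$. Symmetrization and Dudley's entropy bound \cite[Lemma 2.3.6 and Corollary 2.2.8]{vdvw}, together with $\log x\leq x$, give
\[
\E M_\rho\leq C\sqrt{nd}\ \E\int_0^{\hat\rho}\big(n\sqrt W/t\big)^{1/2}dt\leq Cn\sqrt d\,(\E\hat\rho^2)^{1/4}.
\]
The class of all squares $\phi^2$ satisfies the same hypotheses with a larger $B$. The same calculation, with the trivial radius $B^2\sqrt W$, bounds its expected supremum by $Cn\sqrt d$. Hence $\E\hat\rho^2\leq\rho^2+C/\sqrt d$ and
\[
\E M_\rho\leq Cn\sqrt d\,(\rho^{1/2}+d^{-1/8}).
\]
The Efron--Stein inequality gives $\operatorname{Var}M_\rho\leq B^2nd$. Thus $M_\rho\leq\E M_\rho+n^{3/4}\sqrt d$ except with probability $B^2n^{-1/2}$. As $d\leq n$, we have $n^{3/4}\leq nd^{-1/8}$. A union bound over the $O(\log n)$ dyadic values of $\rho$ between $d^{-1/4}$ and $2B$ completes the proof.
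\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:conc}]
Fix a coordinate $l$ and consider the functions $(i,j)\mapsto Z_{ij}(\bU)_l$, indexed by $\bU$. By \eqref{eqn:polys} and Warren's bound in $np$ variables, their subgraphs have VC dimension $O(np)$. Their covering numbers are therefore at most $(C/t)^{Cn}$ in every $L^2(Q)$ \cite[Theorem 2.6.7]{vdvw}. It follows that Lemma \ref{lem:maximal} applies to both classes
\[
\ip{s_i-s_j}{Z_{ij}(\bU)-Z_{ij}(\bU')}\quad(s_1,\dots,s_n\in\{\pm1\}^p),\qquad 1\{u_i=u_j\}=1-\|Z_{ij}(\bU)\|^2.
\]
The first gives (a), because for antisymmetric $K$,
\[
\sum_i\|\xi_i(K)\|\leq\max_s\frac1d\sum_{i<j}(\Phi_{ij}-q_{ij})\ip{s_i-s_j}{K_{ij}}.
\]
The second contains the indicator that a pair lies in a common member of $\mathcal S$. This indicator has squared $q$-norm at most $\omega$, which gives (b).
\end{proof}

\subsection{Proof of Lemma \ref{lem:cubes}}

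We use Haussler's packing lemma \cite{haussler} in the form of \cite[Lemma 5.14]{matousek}. Let $p>1$, and suppose a family of subsets of a finite set $\Omega$ has at most $Ck^p$ traces on every $k$-element subset, for all $k\geq1$. Then any subfamily whose pairwise symmetric differences exceed $h|\Omega|$ has at most $C'h^{-p}$ members, where $C'$ depends only on $C$ and $p$.

\begin{proof}
Put $\psi_j(u)=z(u-u_j)$ for $j\leq n$ and $\psi_j(u)=u/L$ for $n<j\leq2n$. Let
\[
\Omega=\{1,\dots,2n\}\times\{1,\dots,p\}\times(h\mathbb Z\cap[-1,1]),\qquad\Omega_u=\{(j,l,t)\colon\psi_j(u)_l>t\}.
\]
By \eqref{eqn:polys} and Warren's bound in $p$ variables, the packing lemma applies to the sets $\Omega_u$, $\|u\|\leq L$. If $|\Omega_u\triangle\Omega_{u'}|\leq h|\Omega|\leq6np$, then
\[
\sum_{j,l}|\psi_j(u)_l-\psi_j(u')_l|\leq h\big(|\Omega_u\triangle\Omega_{u'}|+2np\big)\leq8nph,
\]
so $\|\Psi(u)-\Psi(u')\|_\infty\leq8ph$. A maximal separated subfamily now gives $|\mathcal Q_h|\leq Ch^{-p}$.

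Every cube of $\mathcal Q_h$ is one of the $2^{(m+1)p}$ children of a cube of $\mathcal Q_{2h}$. Given $\mathcal Q_{2h}$, there are thus at most $\exp(Ch^{-p})$ possibilities for $\mathcal Q_h$. There are boundedly many possibilities for $\mathcal Q_1$, and the exponents form a geometric series.
\end{proof}

\subsection{Proof of Theorem \ref{thm:gap}}

\begin{lemma}\label{lem:connected}
Let $p\geq2$ and fix an unweighted graph. For Lebesgue almost every $\bX$, every cluster at every $\gamma$ induces a connected subgraph.
\end{lemma}

\begin{proof}
At $\gamma=0$ the rows are distinct for almost every $\bX$. Suppose a cluster is disconnected at some $\gamma>0$. Split all clusters into connected components, giving $k$ blocks, and let $w_i=u_i/\gamma$. The optimality conditions give
\[
x_i=\gamma\Big(w_i+\sum_j\Phi_{ij}z(w_i-w_j)+y_i\Big),
\]
where the $y_i$ sum to zero on each block. The configuration $w$ is constant on blocks, equal on two specified blocks, and different on adjacent blocks. On this set the right side is a smooth function of $(\gamma,w,y)$, whose domain has dimension $1+p(k-1)+p(n-k)<np$. Its image is null, and there are finitely many choices of blocks.
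\end{proof}

We work on the event, of high probability, where the conclusions of Lemmas \ref{lem:conc} and \ref{lem:connected} hold, $\|\bX\|_F^2\leq C_0n$, and
\begin{equation}\label{eqn:spread}
\text{every ball of radius $r$ contains at most $C_1(nr^p+\log n)$ data points.}
\end{equation}
The last property follows from the bounded density and Chernoff's bound, applied to balls centered at data points with dyadic radii between $1/n$ and $2$. Both $\bX\mapsto\hat\bU$ and $\bX\mapsto\bX-\hat\bU$ are nonexpansive and vanish at zero. Hence $\|\hat\bU\|_F^2$ and $\|\bX-\hat\bU\|_F^2$ are at most $C_0n$.

\begin{proof}[Proof of part (b)]
Suppose all clusters have at most $n/(32m^2)$ samples. By \eqref{eqn:kkt} and Lemma \ref{lem:conc},
\[
\frac1n\sum_i\|R_i\|\leq\frac{\sqrt{C_0}}\lambda+\frac1{32m^2}+\frac C{\sqrt d}.
\]
Let $A$ be a class with $|A|\geq n/m$. At least half of its ordered pairs have different centroids. By \eqref{eqn:antisym} and Lemma \ref{lem:rank}(a),
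\[
\frac12\leq\avg_{i,j\in A}\|Z_{ij}\|^2\leq\frac{2n}{|A|}\avg_{i,i'\in A}\|R_i-R_{i'}\|\leq\frac{4m^2}n\sum_i\|R_i\|.
\]
For large $d$ these inequalities force $\lambda\leq16m^2\sqrt{C_0}$. Take $\Lambda_0=17m^2\sqrt{C_0}$.
\end{proof}

\begin{proof}[Proof of part (a)]
Let $\lambda\leq\Lambda$, and call a cluster \emph{small} if it has fewer than $\kappa n$ samples. Constants $C$ may now depend on $\Lambda$ and $\kappa$, but not on $d$, $\alpha$ or the parameter $\epsilon$ below.

\medskip\noindent\emph{Step 1: forces inside small clusters are negligible.}
Write $s_S=|S|/n$. The vector $u_i+\lambda R_i$ takes at most $m$ values on a cluster $S$. If $|S|\geq n^{1/3}$ and $n$ is large, then by \eqref{eqn:spread} the balls of radius $(s_S/(4mC_1))^{1/p}$ around these values contain at most half of $S$. Hence, for a constant $\beta>0$,
\[
\sum_{i\in S}\|x_i-u_i-\lambda R_i\|\geq\beta n\,s_S^{1+1/p}.
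\]
Let $\sum'$ run over small clusters with at least $n^{1/3}$ samples. By \eqref{eqn:kkt} and Lemma \ref{lem:conc},
\[
\beta\,{\sum}'s_S^{1+1/p}\leq\Lambda\,{\sum}'s_S^2+Cd^{-1/2}.
\]
Choose $\kappa$ with $\Lambda\kappa^{1-1/p}\leq\beta/2$. The first term on the right can then be absorbed on the left, so $\sum's_S^{3/2}\leq Cd^{-1/2}$ and $\sum's_S^2\leq(\sum's_S^{3/2})^{4/3}\leq Cd^{-2/3}$. Clusters of fewer than $n^{1/3}$ samples add at most $n^{-2/3}\leq d^{-2/3}$ to the sum of squares. A second use of Lemma \ref{lem:conc}(b) gives
\begin{equation}\label{eqn:internal}
\sum_{S\text{ small}}\ \sum_{i\in S}\|f_i\|\leq Cnd^{-5/8}.
\end{equation}

\medskip\noindent\emph{Step 2: discretizing the fluctuations.}
Fix $\epsilon\in(0,1/10)$, and set $L=\log(1/\epsilon)$ and $\eta=\epsilon d^{-1/p}$. Choose powers of two $\delta$ and $h$ with
\[
\epsilon^4/2<\delta\leq\epsilon^4,\qquad\max(\eta,n^{-1/p})\leq h<2\max(\eta,n^{-1/p}).
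\]
Take $d_0\geq\epsilon^{-p}$ so large that $d\geq d_0$ implies $h\leq\delta$ and $d^{-1/8}\leq\epsilon$.

Let the \emph{type} of $i$ consist of its class and the cube of $\delta\mathbb Z^p$ containing $R_i$. Take $\tilde\bU$ from Lemma \ref{lem:rank}(b), so that $\|Z-Z(\tilde\bU)\|_q^{1/2}\leq C\epsilon$. Round the entries of $Z(\tilde\bU)$ to the grid $d^{-1}\mathbb Z^p$. The resulting array $\tilde K$ depends on $(i,j)$ only through their types. By Lemma \ref{lem:conc}(b) the graph has at most $Cnd$ edges, so rounding changes the $\xi_i$ by at most $Cn/d$ in total. Since $p\geq2$, Lemma \ref{lem:conc}(a) gives
\[
\sum_i\|\xi_i(Z)-\xi_i(\tilde K)\|\leq C\epsilon n/\sqrt d\leq Cn\eta.
\]
Let $\tilde\lambda$ be $\lambda$ rounded down to a multiple of $h$. Then $|\lambda-\tilde\lambda|\sum_i\|\xi_i(Z)\|\leq Cn\eta$ as well. Combining these bounds with \eqref{eqn:kkt} and \eqref{eqn:internal},
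\begin{equation}\label{eqn:accuracy}
\sum_{S\text{ small}}\ \sum_{i\in S}\big\|x_i-(u_i+\lambda R_i)-\tilde\lambda\,\xi_i(\tilde K)\big\|\leq Cn\eta.
\end{equation}

\medskip\noindent\emph{Step 3: certificates.}
At most $C_0n/L^2$ samples have $\|u_i\|>L$. Let $\mathcal S$ be the family of small clusters whose centroid $u_S$ has norm at most $L$, and let $I$ be their union. Put $s=|I|$ and $k=|\mathcal S|$. Let $b$ be the number of pairs $(S,a)$ with $S\in\mathcal S$ and $S\cap A_a\neq\emptyset$, so $k\leq b\leq s$. For given $(s,b,k)$ and large $n$, we record the following data and count the possibilities.
\begin{enumerate}
\item The set $I$ and a spanning tree of each $S\in\mathcal S$ in the affinity graph. Choosing $I$, the roots, and a parent for every other vertex gives at most $3^nn^{s-k}$ possibilities.
\item The number $\tilde\lambda$ and the family $\mathcal Q_h$. Since $h^{-p}\leq n$, Lemma \ref{lem:cubes} gives at most $e^{Cn}$ possibilities.
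\item For each $S\in\mathcal S$, the cube of $\mathcal Q_h$ containing $\Psi(u_S)$. There are at most $(Ch^{-p})^k$ possibilities.
\item For each of the $b$ pairs $(S,a)$, a nearest point $t_{S,a}\in\eta\mathbb Z^p$ to $u_S+\lambda R_a(u_S)$. Items 2 and 3 determine this vector to within $CLh$, so there are at most $(CLh/\eta)^{pb}$ possibilities.
\item The types and the array $\tilde K$. For $i\in I$, the type is determined by item 3, because the $h$-grid refines the $\delta$-grid. Every other sample either lies in one of at most $1/\kappa$ clusters that are not small, or has $\|u_i\|>L$. Recording which costs $(2+1/\kappa)^n$. It remains to give at most $m/\kappa+C_0n/L^2$ types, each with at most $e^{CL}$ possibilities. The number of distinct types is bounded in terms of $\epsilon$, so the table of values of $\tilde K$ has polynomially many possibilities in $n$. The total is at most $e^{Cn}$ once $n$ is large in terms of $\epsilon$.
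\item For each $i\in S\in\mathcal S$, the vector $o_i\in\mathbb Z^p$ for which
\begin{equation}\label{eqn:box}
x_i\in t_{S,a(i)}+\tilde\lambda\,\xi_i(\tilde K)+\eta\big(o_i+[0,1)^p\big).
\end{equation}
By \eqref{eqn:accuracy}, $\sum_i\|o_i\|_1\leq Cn$, so there are at most $e^{Cn}$ possibilities.
\end{enumerate}
The list of possible certificates does not depend on $\bX$, $\bPhi$ or $\gamma$.

\medskip\noindent\emph{Step 4: the union bound.}
Fix a certificate. Its forest has $s-k$ edges, of which at least $b-k$ join different classes. It is therefore contained in the graph with probability at most $p_w^{s-b}p_b^{b-k}$. Given the graph, the cubes in \eqref{eqn:box} are fixed, and the $x_i$ are independent with bounded densities. Thus \eqref{eqn:box} holds for all $i\in I$ with conditional probability at most $(C\eta^p)^s$.

Summing over certificates, the probability that our event holds and some $\gamma\leq\Lambda/d$ produces $(s,b,k)$ is at most
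\begin{align*}
e^{Cn}\,n^{s-k}h^{-pk}\Big(\frac{Lh}\eta\Big)^{pb}p_w^{s-b}p_b^{b-k}\eta^{ps}
&=e^{Cn}L^{pb}\,(d\eta^p)^{s-b}\,(np_bh^p)^{b-k}\\
&\leq(C_2L^p)^n\,\epsilon^{p(s-b)}\max(\epsilon^p,p_b)^{b-k},
\end{align*}
where $C_2$ does not depend on $\epsilon$. Put $\alpha'=\alpha/(m+2)$. Since $L=\log(1/\epsilon)$, we can choose $\epsilon$ with
\[
C_2L^p\epsilon^{p\alpha'}\leq\tfrac12,\qquad C_0/L^2\leq\alpha'.
\]
There are at most $(n+1)^3$ triples, so with high probability $s-b\leq\alpha'n$ for all $\gamma\leq\Lambda/d$. A cluster $S\in\mathcal S$ with $|S|>m$ contributes at least $|S|/(m+1)$ to $s-b$. Adding the samples with $\|u_i\|>L$, at most $(m+2)\alpha'n=\alpha n$ samples lie in small clusters of size greater than $m$.

If $p_b\leq1/d_0\leq\epsilon^p$, the same bound gives $s-k\leq\alpha'n$. Then at most $3\alpha'n\leq\alpha n$ samples lie in small clusters that are not singletons.

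Finally, the only properties of the data we used are that the rows are independent with bounded densities, that they are independent of the graph, and that $\|\bX\|_F^2\leq C_0n$. If $p_b=p_w$, we may therefore run the proof with all samples in one class. This replaces $m$ by $1$.
\end{proof}

\subsection{Proof of Corollary \ref{cor:jump} and Proposition \ref{prop:line}}

\begin{proof}[Proof of Corollary \ref{cor:jump}]
Apply Theorem \ref{thm:gap}(a) with $\Lambda=\Lambda_0$, decreasing $\kappa$ so that $\kappa\leq1/(32m^2)$. By continuity of $\hat\bU$, the set of $\gamma$ having a cluster of at least $\kappa n$ samples is closed. It excludes $0$, and it contains $[\Lambda_0/d,\infty)$ by Theorem \ref{thm:gap}(b). Let $\gamma_*$ be its minimum.

Centroids that differ at $\gamma_*$ also differ nearby. Hence, for $\gamma$ slightly below $\gamma_*$, a large cluster at $\gamma_*$ is a union of small clusters. All but $\alpha n$ of its samples lie in clusters of size at most $m$, which proves the first claim.

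Under the additional hypothesis, consider any $\gamma$. If there is a cluster of at least $\kappa n$ samples, then $N(\gamma)\leq(1-\kappa)n+1$. Otherwise $\gamma<\Lambda_0/d$, and there are at least $(1-\alpha)n$ singletons.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:line}]
Summing the optimality conditions over a cluster gives $u_S=\bar x_S-\gamma v_S$, where $\bar x_S$ is the mean of its data and $v_S$ belongs to a finite set. Suppose $\gamma_k\to\gamma$ and $N(\gamma_k)\geq N(\gamma)+2$. Along a subsequence the clusters and the $v_S$ are fixed. In the limit we get two equations $\bar x_S-\bar x_{S'}=\gamma(v_S-v_{S'})$ with linearly independent left sides. These place $\bX$ in one of finitely many hyperplanes.

Off these hyperplanes, $N$ takes only the values $N(\gamma)$ and $N(\gamma)+1$ near each $\gamma$. If an integer $k$ were skipped, the sets $\{N<k\}$ and $\{N>k\}$ would be open and would disconnect $[0,\infty)$.
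\end{proof}

\subsection{Proof of Theorem \ref{thm:gauss}}

\begin{proof}
Rescale so that $\sigma=1$. The function $rH'(r)-H(r)$ vanishes at zero, tends to $-1$, and has derivative $rH''(r)$, which changes sign once, at $\sqrt{p-1}$. This proves the stated shape of $H(r)/r$ and shows $r_0>\sqrt{p-1}$. The set $\mathcal R$ is closed, because both sides of \eqref{eqn:cohesive} are continuous in $r$ for each $V$.

Let $\mathcal V$ be a countable family of bounded continuous vector fields, dense in $L^2(\mu)$ and containing the rational constants. By the subsequence criterion for convergence in probability, we may assume that the following hold almost surely, for every class $A$.
\begin{enumerate}[label=(P\arabic*)]
\item The fraction $|A|/n$ converges to the class probability. The empirical law of $(e_i)_{i\in A}$ converges to $\mu$ weakly and with first moments.
\item The conclusions of Lemma \ref{lem:conc} and Theorem \ref{thm:gap}(b) hold for large $n$, and there are $o(nd)$ edges between classes.
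\item For each $V\in\mathcal V$, $\max_{D\subseteq A}\big|\sum_{i,j\in D}(\Phi_{ij}-p_w)\|V(e_i)-V(e_j)\|\big|=o(nd)$.
\item For each integer $\Lambda$, uniformly over $\gamma\leq\Lambda/d$, only $o(n)$ samples lie in clusters with $1<|S|<\kappa(\Lambda)n$.
\end{enumerate}
Here (P3) is Lemma \ref{lem:maximal}, applied given the errors to a class of at most $2^n$ functions. Property (P4) is Theorem \ref{thm:gap}(a), since $d\to\infty$ and $p_b\to0$.

Fix such an outcome and any sequence $\gamma=\gamma_n$ for which $\gamma d$ converges. We pass to further subsequences freely. Let $A=A_a$ and $\ell_n=\gamma d|A|/n\to\ell$, and for $i\in A$ put $w_i=u_i-c_a$. Define
\[
T(w)=w+\frac{\ell_n}{|A|}\sum_{j\in A}z(w-w_j).
\]
By \eqref{eqn:kkt}, (P2) and $p_b=o(p_w)$,
\begin{equation}\label{eqn:classkkt}
\sum_{i\in A}\Big\|e_i-T(w_i)-\gamma\sum_{j\in A\colon w_j=w_i}\Phi_{ij}g_{ij}\Big\|=o(n).
\end{equation}
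By (P4), along a subsequence there are finitely many clusters that contain a positive limiting fraction of $A$, and all other clusters meet $A$ in uniformly $o(n)$ samples. Call the former \emph{macroscopic}, and let $A^0$ be the part of $A$ outside them. Lemma \ref{lem:conc}(b) and \eqref{eqn:classkkt} give
\begin{equation}\label{eqn:dust}
\sum_{i\in A^0}\|e_i-T(w_i)\|=o(n).
\end{equation}

In Steps 1 to 4, $S$ is the intersection of $A$ with a macroscopic cluster, $w$ is the common value of $w_i$ on $S$, and $t_n=T(w)$. We may assume that $|A|^{-1}\sum_{i\in S}\delta_{e_i}$ converges, with first moments, to a measure $\nu\leq\mu$ of mass $s>0$.

\medskip\noindent\emph{Step 1: the cluster lies in a ball.}
Take the inner product of the vectors in \eqref{eqn:classkkt} with $V(e_i)$ and sum over $S$. For constant $V$ the terms $g_{ij}$ cancel, so $t_n$ converges to the barycenter $t$ of $\nu$. For general $V\in\mathcal V$, antisymmetry of $g_{ij}$ and (P3) give
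\begin{equation}\label{eqn:limitcoh}
\int\ip{x-t}{V(x)}\,d\nu(x)\leq\frac\ell2\iint\|V(x)-V(y)\|\,d\nu(x)\,d\nu(y).
\end{equation}
By density this holds for all $V\in L^2(\mu)$. The right side is at most $\ell s\int\|V\|\,d\nu$. Hence $\nu$ is supported in the closed ball with center $t$ and radius $r:=\ell s$. In particular, $r>0$.

\medskip\noindent\emph{Step 2: it fills a centered ball.}
For $i\in A\setminus S$, let $v_i=z(w_i-w)$. We claim that every $D\subseteq A\setminus S$ satisfies
\begin{equation}\label{eqn:separation}
\sum_{i\in D}\|T(w_i)-t_n\|\geq\frac{\ell_n}{|A|}\bigg(|D||S|+\frac{|D|^2}2+\frac12\Big\|\sum_{i\in D}v_i\Big\|^2\bigg).
\end{equation}
Taking the inner product with $v_i$ gives $\|T(w_i)-t_n\|\geq\frac{\ell_n}{|A|}\sum_{j\in A}\beta_{ij}$, where
\[
\beta_{ij}=\ip{z(w_i-w_j)-z(w-w_j)}{v_i}\geq0
\]
by \eqref{eqn:mono}. For $j\in S$ we have $\beta_{ij}=1$. For $i,j\in D$, another use of \eqref{eqn:mono} gives
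\[
\beta_{ij}+\beta_{ji}=\ip{z(w_i-w_j)}{v_i-v_j}+2\ip{v_i}{v_j}\geq1+\ip{v_i}{v_j}.
\]
Summing proves \eqref{eqn:separation}.

With $D$ a single sample, \eqref{eqn:separation} and \eqref{eqn:dust} show that only $o(n)$ samples of $A^0$ have $\|e_i-t\|<r$. Now let $D$ be the part of $A$ in another macroscopic cluster, with limiting mass $s'$ and barycenter $t'$. All $v_i$ then agree, so $\|t'-t\|\geq\ell(s+s')$. By Step 1, that cluster also has only $o(n)$ samples of $A$ with $\|e_i-t\|<r$.

Therefore $\nu$ is the restriction of $\mu$ to the ball with center $t$ and radius $r$. If $t\neq0$, reflection through $t$ shows $\int\ip{x-t}{t}\,d\nu<0$, which is impossible at a barycenter. So $t=0$, $s=H(r)$ and $r=\ell H(r)$, and $S$ differs from $A_a(r)$ by $o(n)$ samples. Since any two centered balls overlap, there is only one macroscopic cluster, and $A^0=A\setminus S$.

\medskip\noindent\emph{Step 3: the radius belongs to $\mathcal R$.}
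Suppose $r<r_0$. Apply \eqref{eqn:separation} to $D=A_a(r_0)\setminus S$ and use \eqref{eqn:dust}. In the limit,
\[
\int_r^{r_0}\rho\,dH(\rho)\geq\frac\ell2\big(H(r_0)^2-H(r)^2\big)=\int_r^{r_0}\ell H(\rho)\,dH(\rho).
\]
But $H(\rho)/\rho>H(r)/r=1/\ell$ on $(r,r_0]$, a contradiction. Hence $r\geq r_0$, and dividing \eqref{eqn:limitcoh} by $s$ gives $r\in\mathcal R$.

By Theorem \ref{thm:gap}(b), some class has a macroscopic cluster at $\gamma=\Lambda_0/d$, so $\mathcal R$ is nonempty. As $r/H(r)$ is strictly increasing on $[r_0,\infty)$, a macroscopic cluster can exist only if $\ell\geq\ell_c$, and then $r=r(\ell)$.

\medskip\noindent\emph{Step 4: the cluster contains $o(n)$ samples of other classes.}
The empirical law of $(e_i)_{i\in A^0}$ converges with first moments to a symmetric law. Its Wasserstein-1 distance to its own reflection therefore tends to zero. So there is a permutation $\tau$ of $A$ that fixes $S$ pointwise and has $\sum_{i\in A^0}\|e_i+e_{\tau(i)}\|=o(n)$.

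Put $w_i'=-w_{\tau(i)}$ and $\Delta_i=T(w_i)+T(w_{\tau(i)})$. By \eqref{eqn:dust} and $t_n\to0$, we have $\sum_{i\in A}\|\Delta_i\|=o(n)$. Also
\[
\Delta_i=w_i-w_i'+y_i,\qquad y_i=\frac{\ell_n}{|A|}\sum_{j\in A}\big(z(w_i-w_j)-z(w_i'-w_j')\big).
\]
Monotonicity of $z$ gives $\sum_i\ip{y_i}{w_i-w_i'}\geq0$, so
\[
\sum_i\|y_i\|^2\leq\sum_i\ip{y_i}{\Delta_i}\leq2\ell_n\sum_i\|\Delta_i\|=o(n).
\]
It follows that $\sum_i\|w_i-w_i'\|=o(n)$. On $S$ we have $w_i-w_i'=2w$, so $w\to0$ and the centroid converges to $c_a$. The centers are distinct, so the cluster cannot be macroscopic for a second class.

\medskip\noindent\emph{Step 5: a macroscopic cluster exists when $\ell>\ell_c$.}
Let $\nu_c$ be $\mu$ restricted to $B_{r_c}$. By \eqref{eqn:cohesive}, the functional sending $V(x)-V(y)$ to $\int\ip xV\,d\nu_c$ has norm at most $\ell_c/2$ on a subspace of $L^1(\nu_c\otimes\nu_c;\R^p)$. Extend it by Hahn--Banach, represent it by a kernel $\tilde g$, and put $g(x,y)=\tilde g(x,y)-\tilde g(y,x)$. As in \cite{dunlap}, this gives an antisymmetric $g$ with
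\[
\|g\|\leq\ell_c,\qquad x=\int g(x,y)\,d\nu_c(y)\quad\text{for $\nu_c$-almost every }x.
\]
This function is deterministic. By a variance bound conditional on $e_i$, we may add to (P1) that
\[
\sum_{i\in A_a(r_c)}\Big\|e_i-\frac1{|A|}\sum_{j\in A_a(r_c)}g(e_i,e_j)\Big\|=o(n).
\]

Suppose there is no macroscopic cluster, so that \eqref{eqn:dust} holds with $A^0=A$. By Markov's inequality and the boundedness of $g$, deleting $o(n)$ samples from $A_a(r_c)$ leaves a set $D$ with
\[
\max_{i\in D}\Big\|T(w_i)-\frac1{|A|}\sum_{j\in D}g(e_i,e_j)\Big\|=o(1).
\]
Let $\bar w$ be the mean of $w_i$ over $D$, and let $J=\sum_{i,j\in D}\|w_i-w_j\|$. Then
\[
\frac{\ell_n}{2|A|}\,J\leq\sum_{i\in D}\ip{T(w_i)}{w_i-\bar w}\leq\frac{\ell_c+o(1)}{2|A|}\,J.
\]
For the lower bound, the terms of $T$ with $j\in D$ contribute exactly the left side. Every other term is a monotone map and contributes a nonnegative amount. The upper bound uses the antisymmetry of $g$ and $\sum_{i\in D}\|w_i-\bar w\|\leq J/|D|$. Since $\ell>\ell_c$, we get $J=0$ for large $n$. Then $D$ lies in one cluster, a contradiction.

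\medskip\noindent\emph{Step 6: conclusion.}
By (P4), all but $o(n)$ samples of $A^0$ are singletons, because there are boundedly many clusters of size at least $\kappa n$. The sequence $\gamma_n$ was arbitrary, so Steps 1 to 5 prove (b), including the uniformity.

For (a), let $\gamma_a$ be the least $\gamma$ at which some cluster contains at least $H(r_0)|A|/2$ samples of $A$. By (b) and continuity of the path, it exists for large $n$ and $\limsup\ell(\gamma_a)\leq\ell_c$. Steps 2 to 4, applied at $\gamma_a$, show that $\ell(\gamma_a)\to\ell_c$ and that this cluster differs from $A_a(r_c)$ by $o(n)$ samples. Along any sequence $\gamma_n<\gamma_a$, a macroscopic cluster would have $s\geq H(r_0)$, contrary to the definition of $\gamma_a$. Thus $A^0=A$ there, which proves (a).

For (c), $\theta_p\geq H(r_0)$ because $r_c\geq r_0$. When $p=2$, we have $H(r)=1-e^{-r^2/2}$, and $y=r_0^2/2$ is the positive root of $e^y=1+2y$. This root exceeds $1.256$, so $H(r_0)>0.715$. In general, $r_0>\sqrt{p-1}$ and the maximality of $H(r_0)/r_0$ give
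\[
H(r_0)\geq\frac{\sqrt{p-1}}{\sqrt p+p^{1/4}}\,H\big(\sqrt p+p^{1/4}\big)\longrightarrow1\qquad(p\to\infty).\qedhere
\]
\end{proof}

\subsection{Proof of Corollary \ref{cor:ari}}

\begin{proof}
Let $P_1$, $P_2$ and $P_{12}$ be the fractions of pairs that share a cluster, a class, and both. The ARI equals $(P_{12}-P_1P_2)/\big(\frac12(P_1+P_2)-P_1P_2\big)$. We have $P_2\to1/m$. By Theorem \ref{thm:gauss}, both $P_1$ and $P_{12}$ tend in probability to $0$ if $\ell<\ell_c$ and to $\theta^2/m$ if $\ell>\ell_c$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{chilange} E.~C. Chi and K.~Lange, \emph{Splitting methods for convex clustering}, J. Comput. Graph. Statist., 24 (2015).

\bibitem{chiquet} J.~Chiquet, P.~Gutierrez, and G.~Rigaill, \emph{Fast tree inference with weighted fusion penalties}, J. Comput. Graph. Statist., 26 (2017).

\bibitem{dunlap} A.~Dunlap and J.-C. Mourrat, \emph{Sum-of-norms clustering does not separate nearby balls}, J. Mach. Learn. Res., 25 (2024).

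\bibitem{goldberg} P.~W. Goldberg and M.~R. Jerrum, \emph{Bounding the Vapnik--Chervonenkis dimension of concept classes parameterized by real numbers}, Mach. Learn., 18 (1995).

\bibitem{haussler} D.~Haussler, \emph{Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik--Chervonenkis dimension}, J. Combin. Theory Ser. A, 69 (1995).

\bibitem{hocking} T.~D. Hocking, A.~Joulin, F.~Bach, and J.-P. Vert, \emph{Clusterpath: an algorithm for clustering using convex fusion penalties}, in Proc. 28th International Conference on Machine Learning, 2011.

\bibitem{jiang} T.~Jiang, S.~Vavasis, and C.~W. Zhai, \emph{Recovery of a mixture of Gaussians by sum-of-norms clustering}, J. Mach. Learn. Res., 21 (2020).

\bibitem{koltchinskii} V.~I. Koltchinskii, \emph{M-estimation, convexity and quantiles}, Ann. Statist., 25 (1997).

\bibitem{matousek} J.~Matou\v{s}ek, \emph{Geometric Discrepancy: An Illustrated Guide}, Springer, 1999.

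\bibitem{nguyen} C.~H. Nguyen and H.~Mamitsuka, \emph{On convex clustering solutions}, arXiv:2105.08348, 2021.

\bibitem{pittel} B.~Pittel, J.~Spencer, and N.~Wormald, \emph{Sudden emergence of a giant $k$-core in a random graph}, J. Combin. Theory Ser. B, 67 (1996).

\bibitem{radchenko} P.~Radchenko and G.~Mukherjee, \emph{Convex clustering via $\ell_1$ fusion penalization}, J. R. Stat. Soc. Ser. B, 79 (2017).

\bibitem{rosenxu} S.~Rosen and J.~Xu, \emph{Affinity graph connectivity in convex clustering}, arXiv:2605.24673, 2026.

\bibitem{sun} D.~Sun, K.-C. Toh, and Y.~Yuan, \emph{Convex clustering: model, theoretical guarantee and efficient algorithm}, J. Mach. Learn. Res., 22 (2021).

\bibitem{tibshirani} R.~J. Tibshirani and J.~Taylor, \emph{The solution path of the generalized lasso}, Ann. Statist., 39 (2011).

\bibitem{vdvw} A.~W. van der Vaart and J.~A. Wellner, \emph{Weak Convergence and Empirical Processes}, Springer, 1996.

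\bibitem{warren} H.~E. Warren, \emph{Lower bounds for approximation by nonlinear manifolds}, Trans. Amer. Math. Soc., 133 (1968).

\bibitem{weylandt} M.~Weylandt, J.~Nagorski, and G.~I. Allen, \emph{Dynamic visualization and fast computation for convex clustering via algorithmic regularization}, J. Comput. Graph. Statist., 29 (2020).

\end{thebibliography}

\end{document}
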